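# Sharing the random subset speeds up OneMax under partial evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aishwaryaprajna and Rowe introduced a version of OneMax in which two strings are compared on the same hidden random subset of $s$ of the $n$ bits. Their Voting algorithm solves it with $O((n^2/s)\log n)$ evaluations. We study how far this can be improved when $s\le n/2$, the oracle returns fitness values, and $K$ simultaneously submitted strings share each subset. Over all adaptive algorithms, the number of subsets needed is $\Theta((n^2/s)\log n)$ for $K=1$ and $\Theta(n^2/s)$ for $K=2$. For general $K$, with $\kappa=K/\log_2(n/s)$, we prove the lower bound

$$\Omega\left(\frac{n^2}{s\,2^K}+\frac{n}{\kappa\log(2+\kappa)}+\frac ns\log n\right).$$

We match it for every $K\ge2$ whenever $s\le n^{1-\delta}$ for a fixed $\delta>0$. In particular, for $s=\lfloor n^\gamma\rfloor$ with fixed $0<\gamma<1$, the best choice of $K$ costs $\Theta(n)$ evaluations. We also show that if every evaluation counts each bit independently with probability $d\in[1/n,1/2]$, the complexity is $\Theta((n/d)\log n)$.

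*Keywords:* Black box complexity; Partial evaluation; Noise; Voting

## 1. Introduction

The *black box complexity* of a problem is the number of oracle queries that the best algorithm needs to find an optimum [1]. For OneMax, the oracle holds a target $z\in\{0,1\}^n$ and counts the positions in which a query agrees with it. Without noise the complexity is $\Theta(n/\log n)$ [2].

Under *partial evaluation*, the oracle inspects only some of the positions and does not say which. Dang and Lehre [3] analysed a non-elitist evolutionary algorithm when each position is inspected with probability $d$ (see also [4]). Aishwaryaprajna and Rowe [5] showed that the Voting algorithm [6], a bitwise majority over the winners of random tournaments, needs only $O((n/d^2)\log n)$ evaluations.

The paper [5] also proposed a second model, motivated by testing classifiers on a small sample of instances. Each tournament draws a random set of $s$ positions, and *both* competitors are scored on that set. Voting then succeeds with $O((n^2/s)\log n)$ evaluations. We are not aware of better bounds for either model, or of lower bounds for general algorithms that reflect the noise.

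The second model raises a new question: how much is gained by sharing the subset? A population-based algorithm could score a whole generation on one sample. We therefore let an algorithm submit $K$ strings at once in each *round*. The oracle draws a fresh, hidden, uniformly random set $S\subseteq\{1,\dots,n\}$ of size $s$, and returns

$$f_S(x)=|\{i\in S:x_i=z_i\}|$$

for every submitted string $x$. Later rounds may depend on all earlier answers. Let $R(n,s,K)$ be the least number of rounds in which some algorithm outputs $z$ with probability at least $2/3$, for every $z$. Throughout, $1\le s\le n/2$, $\log$ has base two, and

$$d=\frac sn,\qquad L=\log\frac ns,\qquad \kappa=\frac KL,\qquad 
B=\frac{n^2}{s\,2^K}+\frac{n}{\kappa\log(2+\kappa)}+\frac ns\log n .$$

Our results, compared with earlier bounds in Table 1, are as follows.

- *Shared subsets.* We have $R(n,s,K)=\Omega(B)$ for all $K$. For $K\ge2$ this is tight if $s\le n^{1-\delta}$, if $K\ge\delta\log n$, or if $K$ is bounded, where $\delta>0$ is fixed. The first term of $B$ halves with each additional string, but this exponential gain ends by $K\approx L$.
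- *Unshared subsets.* We have $R(n,s,1)=\Theta((n^2/s)\log n)$. So the bound proved for Voting is exactly the order attainable with no sharing.
- *Random bits.* For $1/n\le d\le1/2$, the complexity of the model of [3] is $\Theta((n/d)\log n)$.

**Table 1.** Evaluations needed for OneMax under partial evaluation, with $s\le n/2$ and $1/n\le d\le1/2$.

| Model | Voting [5] | Best possible (this paper) |
|---|---|---|
| Random bits | $O((n/d^2)\log n)$ | $\Theta((n/d)\log n)$ |
| Subsets, $K=1$ | – | $\Theta((n^2/s)\log n)$ |
| Subsets, $K=2$ | $O((n^2/s)\log n)$ | $\Theta(n^2/s)$ |
| Subsets, best $K$, $s\le n^{1-\delta}$ | – | $\Theta\left(\frac{n\log^2n}{s}+\frac{n\log n}{\log(2+s/\log n)}\right)$ |

Unlike Voting, our algorithm for shared subsets is adaptive and uses fitness values. We count only queries, and make no attempt to optimise constants.

Evaluating two points under the same noise is known to help in continuous optimisation [7]. The work closest in shape to our result is that of Acharya et al. [8], on estimating a distribution when each user compresses several samples into $\ell$ bits. They find a transition from a dependence on $2^\ell$ to a dependence on $\ell$. A round of our problem, however, can carry $K\log(s+1)$ bits, so a bound based on message length would have $(s+1)^K$ in place of $2^K$. Our main step is to show that $K$ subset sums reveal a total of only $O(K\log 2K)$ about the individual summands, however many summands there are. We then sharpen this for sparse subsets.

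Several tools are borrowed. Our reduction to single bits is a form of Assouad's method for interactive protocols, as in [9]. Our entropy estimate builds on the Fourier approach of Halász [10] and on the use of Hölder's inequality by Ferber, Jain and Zhao [11]. Our upper bound uses random coin-weighing matrices in the manner of [2,12].

## 2. The Probing algorithm

Let $K\ge2$ and $r=K-1$. To *probe* a set $D$ of positions, choose a uniformly random $0/1$ matrix $M$ with $r$ rows and columns $a_i$, $i\in D$. Submit $0^n$ together with the rows of $M$, padded with zeros outside $D$. Subtracting $f_S(0^n)$ from the other answers gives

$$y=M\xi,\qquad\text{where }\ \xi_i=\sigma_i\,[i\in S],\quad \sigma_i=2z_i-1\quad(i\in D).$$

Here $[\cdot]$ is the indicator function. Every position outside $D$ has cancelled, and each non-zero entry of $\xi$ that we can decode gives a *report* of one bit of $z$. Algorithm 1 collects $J$ reports per bit and takes a vote.

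**Algorithm 1:** The Probing algorithm, with parameters $m$ and $J$.

```
while some position has fewer than J reports do
    Let D consist of m such positions (all of them, if fewer remain);
    Probe D, decode y, and store the reports;
end
Return the bitwise majority of the reports;
```

We use the following result of Erdős [13].

**Lemma 1.** *A linear combination of $t$ independent uniform bits with non-zero real coefficients takes any given value with probability at most $\binom{t}{\lfloor t/2\rfloor}2^{-t}$.*

This quantity is at most $(t+1)^{-1/2}$, and at most $3/8$ when $t\ge3$. Put

$$g=\min\{2^Kd,\ \kappa\log(2+\kappa)\},\qquad \eta=\tfrac18\,2^{-(K+L)/14},$$

so that $B=\Theta(n/g+(\log n)/d)$.

**Lemma 2.** *There are a positive integer $m=\Omega(g/d)$ and a decoding rule, giving at most one report per position, with the following property. If $|D|\le m$, each $i\in D$ receives a correct report with probability at least $d/4$, and a wrong report with probability at most $\eta d/4$.*

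**Proof.** Let $\kappa_0=e^{80}$.

**Case A: $\kappa\le\kappa_0$.** Take $m=\max\{1,\lfloor\min(2^r,1/d)/4\rfloor\}$. Then $md\ge\min(2^rd,1)/8=\Omega(g)$. Call $a_i$ *usable* if it is non-zero and differs from all other columns. For usable $a_i$, report $z_i=1$ if $y=a_i$, and $z_i=0$ if $y=-a_i$.

The column $a_i$ is usable with probability at least $\frac12\cdot\frac34$. Independently, $S\cap D=\{i\}$ with probability at least $d(1-(m-1)d)\ge3d/4$. So a correct report has probability at least $9d/32$.

A wrong report requires $|S\cap D|\ge2$, and hence $m\ge2$. It also requires

$$\sum_{j\in S\cap D}\sigma_ja_j+\sigma_ia_i=0 .$$

After collecting terms, there are either at least three non-zero coefficients, or exactly two, of absolute values $1$ and $2$. Given $S$, each row therefore satisfies the equation with probability at most $3/8$. Since $m\le2^r/4$ and $md\le(2^rd)^{1/4}/4$, a wrong report has probability at most

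$$\frac{(md)^2}{2}\left(\frac38\right)^r\le\frac d{32}\,d^{1/4}\left(2^{1/4}\cdot\frac34\right)^r\le\frac d{32}\,2^{-(L+r)/7}\le\frac{\eta d}4 .$$

**Case B: $\kappa>\kappa_0$.** Take $w=\lfloor\kappa\ln\kappa/80\rfloor$ and $m=\lceil w/(2d)\rceil$. Then $w\le m\le w/d$ and $m=\Omega(g/d)$. Also $w+1\ge\kappa$, so $w/\ln(w+1)\le\kappa/80$.

Call a vector in $\{-1,0,1\}^D$ *sparse* if it has at most $w$ non-zero entries. If exactly one sparse $\xi'$ satisfies $M\xi'=y$, report the bits given by its non-zero entries.

For $1\le t\le w$ we have $\sqrt t/\ln(t+1)\le2\sqrt w/\ln(w+1)$, and therefore

$$t\ln\frac{2em}t\le t\ln\frac{2e}d+t\ln\frac wt\le5L\sqrt{tw}\le\frac{10Lw}{\ln(w+1)}\ln(t+1)\le\frac r4\ln(t+1).\tag{1}$$

Fix $S$, and hence $\xi$, which need not be sparse. By Lemma 1, a vector $\xi'$ differing from $\xi$ in $t$ places satisfies $M\xi'=M\xi$ with probability at most $(t+1)^{-r/2}$. For each $t\le w$ there are at most $(2em/t)^t$ such vectors. For all $t>w$ together there are at most $(2em/w)^w$ sparse ones. By (1), some sparse $\xi'\ne\xi$ solves the system with probability at most

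$$2\sum_{j\ge2}j^{-r/4}\le4\cdot2^{-r/4}\le\eta d/4,$$

where we used $K>\kappa_0L$. This bounds the probability of a wrong report.

Given $i\in S$, the expected number of other elements of $S\cap D$ is at most $(m-1)d\le w/2$. By Markov's inequality, $\xi$ is then sparse with probability at least $1/2$. A correct report thus has probability at least $(d/2)(1-\eta d/4)\ge d/4$. □

**Theorem 1.** *For $s\le n/2$ and $K\ge2$,*

$$R(n,s,K)=O\left(\left(1+\frac{\log n}{K+L}\right)B\right)\qquad\text{and}\qquad R(n,s,K)=O(n^2/s).$$

**Proof.** Run Algorithm 1 with $m$ from Lemma 2 and $J=\lceil28\log(6n)/(K+L)\rceil$. Given the past, and given that position $i$ receives a report in the current round, that report is wrong with probability at most $\eta$. So at least half of its $J$ reports are wrong with probability at most $2^J\eta^{J/2}\le1/(6n)$.

For the runtime we use variable drift [14]. When $x$ reports are missing in total, at least $x/J$ positions are unfinished. The next round then yields at least $h(x)=(d/4)\min(m,x/J)$ reports in expectation. Since $h$ is non-decreasing, the potential $\sum_{j=1}^x1/h(j)$ falls by at least one in expectation. The expected number of rounds is therefore at most

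$$\sum_{j=1}^{Jn}\frac1{h(j)}\le\frac{4J}d\left(\frac nm+1+\ln(Jn)\right)=O(JB).$$

Stopping after six times this many rounds leaves a total failure probability of at most $1/3$.

For the second bound, submit $0^n$ and the $i$th unit vector until their values differ. This determines $z_i$ without error in $n/s$ expected rounds. Do so for every $i$, and apply Markov's inequality. □

## 3. Lower bounds for noisy OneMax problems

In the lower bounds the target is uniformly random, so we may fix the algorithm's random choices. Entropy $H$ and mutual information $I$ are measured in nats. Their standard properties can be found in [15].

### 3.1. Partial evaluation on a shared random subset

Given the target and the $K$ strings of a round, let $v_i\in\{0,1\}^K$ record which strings are correct in position $i$. The oracle's answer is

$$Y=\sum_{i\in S}v_i .$$

We first show that an algorithm can learn $z_i$ only as quickly as the answers reveal whether $i$ was sampled.

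Suppose that $S$ is generated together with a finite random variable $W$, independently of the target and of earlier rounds. Write

$$d_i=\Pr(i\in S\mid W),\qquad \pi_i=\Pr(i\in S\mid W,Y),$$

where $v_1,\dots,v_n$ are regarded as fixed.

**Lemma 3.** *Suppose that always $d_i\le1/2$, and that $\sum_i\mathbb E(\pi_i-d_i)^2\le V$ for every choice of $v_1,\dots,v_n\in\{0,1\}^K$. Then after $R$ rounds, the expected fraction of correct bits in the output is at most $\frac12+4\sqrt{RV/n}$.*

**Proof.** Let $P_z$ be the law of $(W_t,Y_t)_{t\le R}$ for target $z$. Let $P_z^i$ be its law when, in each round, $W$ is drawn as usual and $S$ is then drawn conditionally on $W$ and on $i\notin S$. The law $P^i_z$ does not depend on $z_i$. Averaged over $z$, the $i$th output bit is therefore correct under $P_z^i$ with probability $1/2$.

Fix $z$. By Bayes' theorem, round $t$ multiplies the likelihood ratio of $P_z^i$ to $P_z$ by

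$$1+\rho_t=\frac{1-\pi_i}{1-d_i}.$$

Under $P_z$, the ratio $\Lambda_t=\prod_{u\le t}(1+\rho_u)$ is a martingale. Put $\alpha_i=\sum_t\mathbb E\rho_t^2$. The hypotheses give $\sum_i\alpha_i\le4RV$.

Let $\tau$ be the first $t$ with $\Lambda_t\ge2$, or $R$ if there is none. Martingale increments are orthogonal, so

$$\mathbb E(\Lambda_\tau-1)^2=\sum_t\mathbb E\big([t\le\tau]\Lambda_{t-1}^2\rho_t^2\big)\le4\alpha_i .$$

Moreover $\max(1-\Lambda_R,0)\le|\Lambda_\tau-1|$. The expectation of the left side is the total variation distance between $P_z$ and $P_z^i$, which is thus at most $2\sqrt{\alpha_i}$. Average over $i$ using Cauchy–Schwarz, and then over $z$. □

To bound $V$, we compare the entropy of a sum of binary vectors with that of a Gaussian. The error does not depend on the number of summands.

**Lemma 4.** *Let $Y$ be a sum of finitely many independent random vectors $X_j\in\{0,1\}^K$, and let $C$ be its covariance matrix. Then*

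$$-\frac K2\ln(eK)\le H(Y)-\frac12\ln\det(\mathrm{Id}+C)\le\frac K2\ln(2\pi e).$$

**Proof.** Adding an independent uniform point of $[0,1]^K$ to $Y$ gives a vector with differential entropy $H(Y)$ and covariance $C+\mathrm{Id}/12$. The upper bound follows because Gaussians maximise entropy for a given covariance.

For the lower bound, let $X'_j$ be an independent copy of $X_j$. For non-zero $u\in\{-1,0,1\}^K$ put $w_u=\sum_j\Pr(X_j-X_j'=u)$, and discard those $u$ with $w_u=0$. Then $\sum_uw_uuu^{\mathsf T}=2C$.

The characteristic function $\varphi_j(\theta)=\mathbb Ee^{2\pi\mathrm i\langle\theta,X_j\rangle}$ satisfies

$$|\varphi_j(\theta)|\le e^{(|\varphi_j(\theta)|^2-1)/2}=\exp\big(-\mathbb E\sin^2\pi\langle\theta,X_j-X'_j\rangle\big).$$

By Fourier inversion,

$$e^{-H(Y)}\le\max_y\Pr(Y=y)\le F:=\int_{[0,1]^K}\exp\Big(-\sum_uw_u\sin^2\pi\langle\theta,u\rangle\Big)\,d\theta .$$

Let $Z=\sum_A\prod_{u\in A}w_u$, where $A$ ranges over all linearly independent sets of these vectors, including the empty set. Choose such a set at random with probability $q_A=Z^{-1}\prod_{u\in A}w_u$, and let $p_u=\Pr(u\in A)>0$. Hölder's inequality with weights $q_A$ gives

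$$F\le\prod_A\left(\int_{[0,1]^K}\prod_{u\in A}\exp\Big(-\frac{w_u}{p_u}\sin^2\pi\langle\theta,u\rangle\Big)d\theta\right)^{q_A}.$$

For linearly independent integer vectors $u$ and uniform $\theta$, the values $\langle\theta,u\rangle$ modulo $1$ are independent and uniform. Each integral therefore factorises. Since

$$\int_0^1e^{-a\sin^2\pi t}\,dt\le\int_{\mathbb R}e^{-4at^2}\,dt\le a^{-1/2},$$

we obtain

$$H(Y)\ge\frac12\sum_up_u\ln\frac{w_u}{p_u}.\tag{2}$$

Subadditivity gives $H(A)\le\sum_up_u\ln(e/p_u)$, and $\sum_up_u\le K$. Hence

$$\ln Z=H(A)+\sum_up_u\ln w_u\le K+\sum_up_u\ln\frac{w_u}{p_u}.\tag{3}$$

Finally, the Cauchy–Binet formula and Hadamard's inequality give

$$\det(\mathrm{Id}+C)\le\det(\mathrm{Id}+2C)=\sum_A\det\mathrm{Gram}(A)\prod_{u\in A}w_u\le K^KZ.\tag{4}$$

Combining (2), (3) and (4) proves the lemma. □

**Lemma 5.** *Let $U_1,\dots,U_s$ be independent finite random variables. Let $X_j\in\{0,1\}^K$ be a function of $U_j$, and let $Y=\sum_jX_j$. Then*

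$$\sum_jI(U_j;Y)\le3K\ln(6K).$$

**Proof.** Let $C_j$ be the covariance matrix of $X_j$, and put

$$C=\sum_jC_j,\qquad N=K^2\,\mathrm{Id}+C,\qquad M_j=N^{-1/2}C_jN^{-1/2}.$$

Then $\sum_jM_j\preceq\mathrm{Id}$. Since $\operatorname{tr}C_j\le K/4$, we have $\|M_j\|\le1/(4K)$, and so $\sum_j\operatorname{tr}M_j^2\le1/4$. This sum is the expected squared Frobenius norm of $\sum_j\pm M_j$ with random signs. Some choice of signs therefore gives operator norm at most $1/2$.

Let $A$ be either of the two sign classes, so that $\sum_{j\in A}M_j\preceq\frac34\mathrm{Id}$. Let $Y'=\sum_{j\notin A}X_j$, with covariance $C'$. Then

$$K^2(\mathrm{Id}+C')\succeq K^2\,\mathrm{Id}+C'\succeq N/4\succeq(\mathrm{Id}+C)/4 .$$

By independence and Lemma 4,

$$\sum_{j\in A}I(U_j;Y)\le I\big((U_j)_{j\in A};Y\big)=H(Y)-H(Y')\le\frac K2\ln(8\pi e^2K^3).$$

Add the bounds for the two classes, and use $8\pi e^2<6^3$. □

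**Lemma 6.** *The hypotheses of Lemma 3 hold*

*(a) with $V=2^Kd$, for constant $W$;*

*(b) with $V=O(\kappa\log(2+\kappa))$, for a suitable $W$.*

**Proof.** (a) Here $d_i=d$. Group the positions into at most $2^K$ classes according to $v_i$. Consider a class of size $n'$, and let $N'$ be the number of its members in $S$. By symmetry, $\pi_i=\mathbb E(N'\mid Y)/n'$ throughout the class. The class therefore contributes at most $\operatorname{Var}(N')/n'\le d$.

(b) Let $b=\lfloor n/s\rfloor\ge2$. Let $W$ be a uniformly random partition of the positions into $s$ blocks of size $b$ or $b+1$. Choose $U_j$ uniformly from block $j$, independently for each $j$. By symmetry, $S=\{U_1,\dots,U_s\}$ is a uniform $s$-subset. Also $d_i\le1/b$. From now on we condition on $W$.

For $p\ge0$ and $q>0$, Taylor's theorem gives $p\ln(p/q)-p+q\ge(p-q)^2/(2\max(p,q))$. Both $\pi_i$ and $d_i$ sum to one over each block, so Lemma 5 yields

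$$\sum_i\mathbb E\,\frac{(\pi_i-d_i)^2}{2\max(\pi_i,d_i)}\le\sum_jI(U_j;Y)\le3K\ln(6K).\tag{5}$$

If $b<55$, then $K=\Theta(\kappa)$ and (5) is enough. So suppose $b\ge55$.

Call $i$ *exposed* if $\pi_i>b^{-1/2}$. This property is determined by $Y$. By (5), the unexposed positions contribute at most

$$6b^{-1/2}\,\kappa L\ln(6\kappa L)=O(\kappa\log(2+\kappa))$$

to $\sum_i\mathbb E(\pi_i-d_i)^2$, because $b\ge2^{L-1}$.

Let $T$ be the set of exposed positions that lie in $S$. The exposed positions contribute at most

$$\sum_i\mathbb E\big(\pi_i\,[i\text{ exposed}]\big)=\mathbb E|T|=:t .$$

To bound $t$, resample $U_j$ uniformly and independently in every block that meets $T$. Call the resulting sequence $U^\circ$, and its answer $Y^\circ$. Since $T$ is a function of $U=(U_1,\dots,U_s)$,

$$H(U,U^\circ)\ge H(U)+t\ln b .$$

On the other hand, $U^\circ$ and $Y-Y^\circ$ determine $Y$, while $U^\circ$ and $T$ determine $U$. Hence

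$$H(U,U^\circ)\le H(U^\circ)+H(Y-Y^\circ)+H(T\mid Y).$$

We bound the three terms separately.

- Since $U$ is uniform, $H(U^\circ)\le H(U)$.
- Each coordinate of $Y-Y^\circ$ is an integer whose absolute value has mean at most $t$. A non-negative integer variable with mean at most $t$ has entropy at most $\ln(e(1+t))$. Allowing for signs, $H(Y-Y^\circ)\le K\ln(2e(1+t))$.
- Given $Y$, an exposed position lies in $T$ with probability $\pi_i$. Its indicator has entropy at most $\pi_i\ln(e/\pi_i)\le\pi_i\ln(e\sqrt b)$. So $H(T\mid Y)\le t\ln(e\sqrt b)$.

Together these give $t(\frac12\ln b-1)\le K\ln(2e(1+t))$. For $b\ge55$ we have $\frac12\ln b-1\ge\frac14\ln b\ge L/8$, so

$$t\le8\kappa\ln(2e(1+t)).\tag{6}$$

If $t>1$, the logarithm is at most $3\sqrt t$. Thus $t\le\max(1,576\kappa^2)$ in every case. Substituting this into the right side of (6) gives $t=O(\kappa\log(2+\kappa))$. □

**Theorem 2.** *For $n\ge10$, $s\le n/2$ and $K\ge1$, we have $R(n,s,K)=\Omega(B)$, with an absolute implied constant.*

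**Proof.** By Lemma 3, success with probability $2/3$ requires $R\ge n/(576V)$. Lemma 6 then gives the first two terms of $B$.

For the third term, suppose $R\le(\log n)/(4d)$. Each position is missed by all $R$ subsets with probability $(1-d)^R\ge4^{-dR}\ge n^{-1/2}$. These events are pairwise negatively correlated. By Chebyshev's inequality, some position is missed with probability at least $1-n^{-1/2}$. In that case the output is correct with probability at most $1/2$. The overall success probability is at most $\frac12+\frac1{2\sqrt n}<\frac23$. □

Theorems 1 and 2 together give the following.

**Corollary 1.** *Fix $\delta>0$, and let $s\le n/2$ and $K\ge2$. If $s\le n^{1-\delta}$, or $K\ge\delta\log n$, or $K\le1/\delta$, then $R(n,s,K)=\Theta(B)$. In particular, $R(n,s,2)=\Theta(n^2/s)$.*

We can now optimise the total number of evaluations over $K$.

**Corollary 2.** *Fix $\delta>0$. For $s\le n^{1-\delta}$,*

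$$\min_{K\ge1}K\cdot R(n,s,K)=\Theta\left(\frac{n\log^2n}s+\frac{n\log n}{\log(2+s/\log n)}\right).$$

*For $s=\lfloor n^\gamma\rfloor$ with fixed $0<\gamma<1$, this is $\Theta(n)$.*

**Proof.** Here $L=\Theta(\log n)$, and

$$KB=nK2^{L-K}+\frac{nL}{\log(2+\kappa)}+\frac{Kn\log n}s .$$

If $K\le L/2$, the first term is at least $n^{1+\delta/2}$, which exceeds the claimed order. If $K>L/2$, the third term is $\Omega((n/s)\log^2n)$. Moreover, either $K\ge s$ and the third term is at least $n\log n$, or $K<s$ and the second term is at least $nL/\log(2+s/L)$. Theorem 2 now gives the lower bound.

For the upper bound, apply Corollary 1 with $K=\lceil\max(L,\sqrt{sL})\rceil$. Then $\kappa\ge1$ and $\log(2+\kappa)=\Theta(\log(2+s/L))$. The first term is at most $nL\kappa2^{1-\kappa}$, which is at most a constant times the second. The third term is $O((n/s)\log^2n)$ if $s\le L$, and $O((n/\kappa)\log n)$ otherwise. □

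### 3.2. Partial evaluation without sharing

We now treat two models together. If a query agrees with the target in $\lambda$ positions, the answer has law $P_\lambda$, where

$$P_\lambda(y)=\binom\lambda y\binom{n-\lambda}{s-y}\Big/\binom ns\qquad\text{or}\qquad P_\lambda(y)=\binom\lambda yd^y(1-d)^{\lambda-y}.$$

The first is the subset model with $K=1$ and $d=s/n$. The second is the random bits model, in which $d$ may be any real number in $[1/n,1/2]$.

Logarithmic factors in noisy query problems are commonly obtained by comparing an input with its neighbours, as in [16]. That comparison is too weak here. The noise vanishes at $\lambda=0$, so a correct guess can be distinguished cheaply from all its neighbours at once. Instead, we give an outside observer a slightly corrupted copy of the target, and bound what the answers add to it. The algorithm never sees this copy.

Let $k=\lceil n^{2/3}\rceil$ and $\varepsilon=k/n$. Obtain $z'$ from $z$ by flipping a uniformly random set of exactly $k$ bits. Let $\omega$ be independent and uniform in $[0,1)$. We call $G=(z',\omega)$ the *hint*. For a query that agrees with $z'$ in $\lambda'$ positions, the observer estimates $\lambda$ by

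$$\mu=\left\lfloor\frac{\lambda'-k}{1-2\varepsilon}+\omega\right\rfloor .$$

The observer predicts the answer using

$$Q_\mu=(1-n^{-3})P_\mu+n^{-3}\,\mathrm{Unif}\{0,\dots,n\},$$

where $P_\mu$ means $P_0$ if $\mu\notin[0,n]$.

**Lemma 7.** *Let $n$ be sufficiently large and $1/n\le d\le1/2$. Fix a target and a query with $\ell=\min(\lambda,n-\lambda)>\sqrt n$. If $Y\sim P_\lambda$ is independent of the hint, then*

$$\mathbb E\ln\frac{P_\lambda(Y)}{Q_\mu(Y)}\le400\,\varepsilon d .$$

**Proof.** Let $X$ count the flipped bits among the $\lambda$ agreeing positions. It is hypergeometric, with mean $\varepsilon\lambda$ and variance at most $\varepsilon\ell$. Since $\lambda'-k=\lambda-2X$,

$$\mathbb E\mu=\lambda,\qquad\operatorname{Var}\mu\le\frac{4\varepsilon\ell}{(1-2\varepsilon)^2}+\frac14\le6\varepsilon\ell .$$

Call $\mu$ *typical* if $|\mu-\lambda|\le\ell/8$. Call a possible answer $y$ *typical* if $y\le3\lambda/4$ and, in the subset model, also $s-y\le3(n-\lambda)/4$.

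Hoeffding's inequality holds with or without replacement [17]. One of $X$ and $k-X$ is a sum of $\ell$ draws. Likewise, $Y$ is a sum of $\lambda$ draws of mean $d\le1/2$, and in the subset model $s-Y$ is a sum of $n-\lambda$ such draws. So $\mu$ and $Y$ are both typical except with probability $O(e^{-\ell/200})$. The log-ratio never exceeds $\ln(n^3(n+1))$, and $\varepsilon d\ge n^{-4/3}$. The atypical cases therefore contribute at most $o(\varepsilon d)$.

Fix a typical $y$. For integers $\theta$ with $|\theta-\lambda|\le\ell/8$, the value $\ln P_\theta(y)$ equals, up to a term independent of $\theta$,

$$a(\theta)=\sum_{j=0}^{y-1}\ln(\theta-j)+\begin{cases}\sum_{j=0}^{s-y-1}\ln(n-\theta-j)&\text{for subsets,}\\[2pt] \theta\ln(1-d)&\text{for random bits.}\end{cases}$$

Throughout this real interval, $\theta-j\ge\lambda/8$ in the first sum and $n-\theta-j\ge(n-\lambda)/8$ in the second. Hence $|a''|\le64c(y)$, where

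$$c(y)=\frac y{\lambda^2}+\frac{s-y}{(n-\lambda)^2},$$

and the second term is omitted for random bits. Also $|a'(\lambda)|\le3$. For typical $\mu$, Taylor's theorem gives

$$\ln\frac{P_\lambda(y)}{Q_\mu(y)}\le2n^{-3}-a'(\lambda)(\mu-\lambda)+32c(y)(\mu-\lambda)^2 .$$

Since $\mathbb E\mu=\lambda$ and $|\mu-\lambda|\le2n$, the linear term contributes $O(ne^{-\ell/200})$ when integrated over typical $\mu$. Finally, $\mathbb Ec(Y)\le2d/\ell$. The total is at most $32\cdot(2d/\ell)\cdot6\varepsilon\ell+o(\varepsilon d)\le400\varepsilon d$. □

**Theorem 3.** *In either model, let $1/n\le d\le1/2$ and let $z$ be uniformly random. For any adaptive algorithm, let $p$ be the probability that one of its first $T$ queries lies within Hamming distance $\sqrt n$ of $z$ or of its complement. Then*

$$p\le\frac{1600\,dT}{n\ln n}+O(n^{-1/6}).$$

**Proof.** We may assume that $n$ is large and $T\le n^3$. Let $\tau$ be the index of the first such query, with $\tau=\infty$ if there is none among the first $T$. Let $\mathcal Z$ consist of $\tau$ and the answers $Y_t$ for $t\le\min(\tau-1,T)$.

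Given the hint, $z$ is uniform on $\binom nk$ strings. If $\tau$ is finite, then $\mathcal Z$ determines query $\tau$, leaving at most $2(n+1)^{\sqrt n}$ possible targets. Therefore

$$I(z;\mathcal Z\mid G)\ge p\ln\binom nk-\ln\big(2(n+1)^{\sqrt n}\big).\tag{7}$$

Define a law $Q(\cdot\mid G)$ for $\mathcal Z$ as follows. Choose $\tau$ uniformly from its $T+1$ possible values, and run the algorithm on answers drawn from the predictions $Q_\mu$. Given $z$, the real run is independent of the hint. Non-negativity of relative entropy gives

$$I(z;\mathcal Z\mid G)\le\mathbb E\ln\frac{\Pr(\mathcal Z\mid z)}{Q(\mathcal Z\mid G)}=\ln(T+1)+\sum_{t=1}^T\mathbb E\left([t<\tau]\ln\frac{P_{\lambda_t}(Y_t)}{Q_{\mu_t}(Y_t)}\right).$$

Condition on $z$ and the first $t-1$ answers. This fixes query $t$ and the event $t<\tau$, and does not change the distribution of the flipped set or of $\omega$. By Lemma 7,

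$$I(z;\mathcal Z\mid G)\le\ln(T+1)+400\,\varepsilon dT.\tag{8}$$

Combine (7) and (8) with $\ln\binom nk\ge k\ln(n/k)\ge(k/4)\ln n$. □

A vote weighted by fitness attains this bound without any adaptation.

**Theorem 4.** *In either model, with $1/n\le d\le1/2$, finding the target with probability at least $2/3$ takes $\Theta((n/d)\log n)$ evaluations. In particular, $R(n,s,1)=\Theta((n^2/s)\log n)$.*

**Proof.** For the lower bound, count the output as one more query and apply Theorem 3.

For the upper bound, evaluate independent uniform strings $x^1,\dots,x^T$. Output a one in position $i$ exactly when

$$\sum_{t=1}^T(2x_i^t-1)(Y_t-nd/2)>0 .$$

The summands are independent, with mean $(2z_i-1)d/2$. In both models $Y_t$ is binomial with mean $nd/2\ge1/2$, so

$$\mathbb E\exp\big(|Y_t-nd/2|/\sqrt{nd}\big)\le2\sqrt e .$$

The centred summands thus have sub-exponential norm $O(\sqrt{nd})$. By Bernstein's inequality [18, Theorem 2.8.1], bit $i$ is wrong with probability at most $2\exp(-\Omega(Td/n))$. A union bound completes the proof. □

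## 4. Conclusions

For $s\le n/2$, the Voting bound of [5] is a factor $\Theta(\log n)$ above the optimum when two strings share each subset, and has the optimal order when none do. Polynomial savings require more sharing. For $s=\lfloor n^\gamma\rfloor$, a suitable generation size reduces the cost from $\Theta(n^{2-\gamma})$ to $\Theta(n)$ evaluations, and no algorithm does better. For random bits with $1/n\le d\le1/2$, the bound of [5] can be improved by a factor of order $1/d$ and no more.

Our bounds for shared subsets leave a gap of at most $O(\log n/(K+L))$ when $K$ is unbounded and both $K$ and $L$ are $o(\log n)$. We have not treated $s>n/2$, or algorithms that choose the strings of one round sequentially after seeing earlier answers on the same subset.
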